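# FIRST-ORDER GAINS FROM UNIMODALITY IN MULTIVARIATE KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* On the line, constraining a kernel density estimator to be unimodal typically leaves its integrated squared error unchanged to first order. We show that the opposite holds in every dimension $d\ge2$, when unimodality means convexity of level sets. We assume a nonnegative spherical kernel, a bandwidth of the usual order $n^{-1/(d+4)}$, and a unimodal density with continuous, square-integrable second derivatives and contours of nonzero Gaussian curvature almost everywhere. We find the exact limit of the normalised integrated squared error of the unimodal density nearest to the kernel estimator. The bias term is unchanged. The variance term is strictly smaller, and is determined by the projection of a stationary Gaussian field onto fields obeying a curvature bound. A corresponding formula holds for tilting of a normal-kernel estimator, with the constraint imposed on a compact convex region where the density is nondegenerate. At the conventional optimal bandwidth, the nearest unimodal density removes a proportion of the error that is bounded below independently of the sampled density. For the normal kernel, with each estimator given its best bandwidth, the ratio of limiting errors is at most an absolute constant times $d^{-2}$.

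*Key words and phrases:* Bandwidth, convex contours, Gaussian field, integrated squared error, order restricted inference, quasi-concavity, tilting, variance reduction.

## 1. Introduction

A kernel estimate of a unimodal density is often not unimodal, and there are several ways of repairing it. Since the repair uses correct information about the population, one might hope that it improves accuracy as well as appearance. In this paper we determine exactly how much accuracy is gained, to first order, when the data are multivariate.

For univariate data the answer is essentially none. Hall and Huang (2002), building on Hall and Presnell (1999), reweighted the data so as to obtain the unimodal kernel estimate closest in $L_2$ to the original one. Under smoothness and tail conditions they proved that the ratio of the two integrated squared errors tends to 1. Their explanation is that unimodality restricts the slope, which the kernel estimator already estimates consistently, so that the constraint acts only near the mode and in the tails. Similar conclusions were reached by Mammen (1991) for monotone regression, by Efromovich (2001) for minimax constants, and by Hall and Kang (2005) for data sharpening. Hall and Huang remarked that, formally at least, their methods and results extend to several dimensions.

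We show that the conclusion is reversed in every dimension $d\ge2$, under the standard definition that a density is unimodal if its level sets are convex (Dharmadhikari and Joag-Dev (1988)). Convexity restricts second derivatives along contours. For a bandwidth $h$ of order $n^{-1/(d+4)}$, the noise in the second derivatives of a kernel estimator is as large as the signal. On the line this matters only at critical points, as in the work of Mammen, Marron and Fisher (1992). In higher dimensions it makes the constraint active throughout the support.

Our results concern nonnegative spherical kernels, bandwidths of that order, and twice differentiable unimodal densities with curved contours; the precise conditions are (i)–(iv) in Section 3. The main theorem is the counterpart, for the nearest unimodal density, of the classical formula for asymptotic mean integrated squared error (MISE). It shows that the constraint leaves the bias term alone and strictly reduces the variance term. We prove the corresponding formula for Hall and Huang's tilted estimator, with a normal kernel and with the constraint imposed on a compact convex region where the density is nondegenerate. We then bound the gain uniformly over densities. In particular, for the normal kernel, the smallest limiting MISE of the nearest unimodal density is at most $Cd^{-2}$ times that of the kernel estimator, where $C$ is absolute.

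Smoothing followed by projection was developed as a general method by Mammen, Marron, Turlach and Wand (2001). For convex contours, Polonik (1995) and Tsybakov (1997) obtained convergence rates for excess-mass estimators. Mukherjee, Patra, Johnson and Morita (2024) gave risk bounds for quasiconvex least squares, and Chen, Chernozhukov, Fernández-Val, Kostyshak and Luo (2021) showed that quasiconvexity can be imposed without increasing uniform error. These works do not identify a limiting constant, and we know of no earlier proof of a strict first-order gain.

Two ideas in our proofs have precedents. Comparing free and fixed boundary conditions on large cells is standard in stochastic homogenisation, a subject for which we refer to Dal Maso and Modica (1986). Our bound on the variance term is related to the finding of Kur, Putterman and Rakhlin (2023) that least squares over a convex class can be suboptimal only through its bias. Convex least squares is indeed suboptimal in high dimensions (Kur, Gao, Guntuboyina and Sen (2024)), but in our limiting problem stationarity removes that bias.

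## 2. Methodology

Throughout, $d\ge2$ and $k=d-1$. A function $g\ge0$ is *unimodal* if $\{g>t\}$ is convex for every $t$. It is unimodal on a convex set $\mathcal S$ if its restriction to $\mathcal S$ has this property. We write $\|\cdot\|$ for the $L_2$ norm, $\Delta$ for the Laplacian and $\partial_v$ for the derivative along $v$.

Given independent data $X_1,\dots,X_n$ with density $f$, a kernel $K$ and a probability vector $p$, put $K_h=h^{-d}K(\cdot/h)$ and
$$\hat f(x|p)=\sum_{i=1}^n p_i\,K_h(x-X_i).$$
The conventional estimator $\hat f$ has $p_i\equiv1/n$. We study two estimators that minimise integrated squared distance from $\hat f$.

The *projected estimator* $\check f$ is any measurably chosen unimodal density for which $\|\check f-\hat f\|^2$ is within $1/n$ of its infimum over unimodal densities. It can be chosen from a countable dense subset of the square-integrable unimodal densities.

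The *tilted estimator* is $\hat f(\cdot|\hat p)$, where $\hat p$ is any measurable minimiser of $I(p)=\|\hat f(\cdot|p)-\hat f\|^2$ subject to $\hat f(\cdot|p)$ being unimodal on a given compact convex set $\mathcal S$. Here we take $K$ to be normal, so the feasible set is compact and contains the unit vectors. Confining the constraint to a region agrees with Hall and Huang's numerical practice. It also avoids the outermost contours, which are governed by a few data points.

The class of unimodal functions is not convex, and neither estimator has a closed form. Locally, however, the constraint becomes convex. Let $A$ be a positive definite quadratic form on a $k$-dimensional subspace $T$ of $\mathbb R^d$. Call a locally integrable function $\phi$ *$A$-concave* if, in the sense of distributions,
$$\partial_v^2\phi\le A(v)\quad\text{for all }v\in T.$$
Nothing is required in the direction normal to $T$.

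Let $W$ be Gaussian white noise on $\mathbb R^d$ and put
$$Z(u)=\int K(u-w)\,W(dw),\qquad R=EZ(0)^2=\int K^2 .$$
By a *stationary field* we mean one of the form $Y(u)=F(W\text{ shifted by }u)$ with $F$ square-integrable. These fields form a Hilbert space with norm $\|Y\|_*=\{EY(0)^2\}^{1/2}$, in which the almost surely $A$-concave fields form a closed convex set. Let $Y_A$ be the projection of $Z$ onto that set, and define
$$V(A)=EY_A(0)^2. \tag{2.1}$$
The set is invariant under addition of constants, so $EY_A(0)=0$. Thus $V(A)$ is the variance that survives the constraint. For spherically symmetric $K$ it depends on $A$ only through its eigenvalues.

## 3. Theoretical Properties

At a point $x$ where $\nabla f(x)\ne0$, define
$$H_x(v)=-\partial_v^2f(x),\qquad v\perp\nabla f(x).$$
The eigenvalues of $H_x$ are the principal curvatures of the contour through $x$, multiplied by $|\nabla f(x)|$. Let $\mathcal O$ be the open set on which $f>0$, $\nabla f\neq0$ and $H_x$ is positive definite. We assume:

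(i) $K$ is a bounded, spherically symmetric probability density with $\int x_1^2K(x)\,dx=1$;

(ii) $nh^{d+4}\to c$, where $0<c<\infty$;

(iii) $f$ is unimodal and has continuous, square-integrable second derivatives on $\mathbb R^d$;

(iv) almost every point of $\{f>0\}$ lies in $\mathcal O$.

There is no further condition on the tails. Normal and multivariate $t$ densities qualify. Condition (iv) holds for every elliptical density whose generator has negative derivative wherever it is positive, and whenever $\log f$ has negative definite Hessian on $\{f>0\}$.

Under (i)–(iii), the classical formula is
$$nh^d\,E\|\hat f-f\|^2\to\tfrac14c\,\|\Delta f\|^2+R. \tag{3.1}$$
For $x\in\mathcal O$ put $A_x=\{c/f(x)\}^{1/2}H_x$. This measures the curvature of the contour relative to the local noise level.

**Theorem 3.1.** *Assume* (i)–(iv). *Then*
$$nh^d\,\|\check f-f\|^2\to\tfrac14c\,\|\Delta f\|^2+\int_{\mathcal O}f(x)\,V(A_x)\,dx \tag{3.2}$$
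*in mean. In particular, the convergence holds in probability, and $nh^d$ times the MISE has the same limit.*

Within $\mathcal S$, reweighting the data achieves the same reduction.

**Theorem 3.2.** *Assume* (ii)–(iv), *and let $K$ be standard normal. Let $\mathcal S$ be compact and convex with nonempty interior. Suppose that $f>0$ on $\mathcal S$, and that $\partial_v^2f(x)<0$ whenever $x\in\mathcal S$, $v\ne0$ and $\partial_vf(x)=0$. Then, in mean,*
$$nh^d\,\|\hat f(\cdot|\hat p)-f\|^2\to\tfrac14c\,\|\Delta f\|^2+\int_{\mathcal S\cap\mathcal O}f(x)\,V(A_x)\,dx+R\,P(X_1\notin\mathcal S). \tag{3.3}$$

For normal and $t$ densities every compact convex $\mathcal S$ with interior is admissible. The limit (3.3) then approaches (3.2) as $\mathcal S$ grows.

To compare these limits with (3.1) we need bounds on $V$. Let $K_1$ be the univariate marginal density of $K$, and put $R_1=\int K_1^2$. For a unit vector $v$ and a standard normal variable $N$, define
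$$\tau=\|K(\cdot+v)+K(\cdot-v)-2K\|,\qquad \gamma(a)=\tfrac1{16}E(\tau N-a)_+^2 .$$
Plancherel's identity gives $\tau>0$, so $\gamma$ is strictly positive, decreasing and convex.

**Theorem 3.3.** *Assume* (i). *For every positive definite $A$, with least eigenvalue $\lambda(A)$,*
$$V(A)\le R-\gamma\{\lambda(A)\}<R, \tag{3.4}$$
$$V(A)\le100\,(R_1^2\det A)^{2/(d+3)}. \tag{3.5}$$

By (3.4), both (3.2) and (3.3) are strictly smaller than (3.1). To interpret (3.5), write $nh^{d+4}$ for $c$. The conventional variance term is $R/(nh^d)$, whereas that in (3.2) is at most
$$100\,\Big(\frac{R_1}{nh}\Big)^{4/(d+3)}\int_{\mathcal O}\{f(x)^2\det H_x\}^{2/(d+3)}\,dx .$$
Within the range (ii), therefore, decreasing the bandwidth inflates this bound like $h^{-4/(d+3)}$ rather than $h^{-d}$. In effect the constraint takes over the smoothing along contours, and the kernel is needed only across them.

Let $M(c)$ and $\check M(c)$ be the limits of $n^{4/(d+4)}$ times the MISE of $\hat f$ and of $\check f$. They equal the right-hand sides of (3.1) and (3.2) multiplied by $c^{-d/(d+4)}$. The function $M$ is minimised at $c_0=dR/\|\Delta f\|^2$.

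**Theorem 3.4.** *Assume* (i), (iii) *and* (iv).

(a) *We have $\check M(c)<M(c)$ for every $c$. Moreover $\check M(c_0)\le(1-\eta_0)M(c_0)$, where $\eta_0=4\gamma(3R^{1/2})/\{(d+4)R\}>0$ does not depend on $f$.*

(b) *If $K$ is standard normal then, for a constant $C$ that depends on neither $d$ nor $f$,*
$$\inf_c\check M(c)\le C\,d^{-2}\,\inf_cM(c).$$

For large $d$, the bandwidth used in (b) is of order $d^{-1/2}$ times the conventional optimum. The limit $n\to\infty$ is taken first, with $d$ fixed. The constants $\eta_0$ and $C$ are crude, and we do not evaluate $V$ numerically or discuss computation of the estimators. The results rely on convexity of contours, and nothing is claimed for weaker notions of unimodality.

## 4. Technical Arguments

Put $\epsilon=(nh^d)^{-1/2}$, so that $h^2/\epsilon\to c^{1/2}$. Let $b=\frac12\Delta f$ and $q=cb^2+Rf$. The second derivatives of $f$ vanish almost everywhere on $\{f=0\}$, so $q=0$ almost everywhere off $\mathcal O$. Also $f$ is bounded, because for $t>0$ the open convex set $\{f>t\}$ has finite volume and hence is bounded.

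Let $B_r$ be the open ball of radius $r$ about the origin. Give $L_2(B_r)$ the averaged norm $|\phi|_r^2=\mathrm{vol}(B_r)^{-1}\int_{B_r}\phi^2$. For every $g\in L_2(\mathbb R^d)$,
$$\int|g(x+h\,\cdot)|_r^2\,dx=\|g\|^2. \tag{4.1}$$
If $\Pi$ is the projection onto a closed convex subset of a Hilbert space, and $e$ is in that subset, then
$$\langle e-\Pi\xi,\xi-\Pi\xi\rangle\le0,\qquad |e-\Pi\xi|^2+|\xi-\Pi\xi|^2\le|e-\xi|^2. \tag{4.2}$$
All our convex sets contain 0, so $|\Pi\xi|$ and $|\xi-\Pi\xi|$ are at most $|\xi|$. The sets increase with $A$, and multiplying $A$ by $t$ multiplies them by $t$. By (4.2) and rotation, the projections therefore depend continuously on the positive definite form $A$ and on its subspace. This ensures measurability in $x$ below.

### 4.1. Three lemmas

The first lemma describes the kernel estimator locally. Define elements of $L_2(B_r)$ by
$$\xi_{nx}(u)=\epsilon^{-1}(\hat f-f)(x+hu),\qquad \xi_x=c^{1/2}b(x)+f(x)^{1/2}Z .$$
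Note that $E|\xi_x|_r^2=q(x)$.

**Lemma 4.1.** *For each $x$, $\xi_{nx}\to\xi_x$ in distribution in $L_2(B_r)$. The variables $|\xi_{nx}|_r^2$ are uniformly integrable with respect to $dx\times P$. If $\Psi_x(\xi)$ is measurable in $x$, continuous in $\xi$, and satisfies $0\le\Psi_x(\xi)\le|\xi|_r^2$, then*
$$\int\Psi_x(\xi_{nx})\,dx\to\int E\Psi_x(\xi_x)\,dx\quad\text{in mean}.$$

*Proof.* By Taylor expansion, $E\xi_{nx}(u)\to c^{1/2}b(x)$ uniformly on $B_r$. For $\psi\in L_2(B_r)$, the centred part of $\int\psi\,\xi_{nx}$ is the centred sum of the variables $\epsilon\,(K*\psi)\{(X_i-x)/h\}$. These are uniformly $O(\epsilon)$, and the variance of the sum tends to $f(x)\|K*\psi\|^2$. Lindeberg's theorem gives convergence of finite-dimensional distributions.

Also $\mathrm{var}\,\xi_{nx}(u)\to Rf(x)$ uniformly on $B_r$. In an orthonormal basis, therefore, the variance of each coordinate and the sum of these variances converge to those of the limit. This gives tightness. For $x\neq x'$ the cross-covariances tend to zero, so $\xi_{nx}$ and $\xi_{nx'}$ are asymptotically independent.

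For the truncated functional $\min(\Psi_x,L)1(|x|\le L)$, bounded convergence now shows that the mean of the integral converges and that its variance tends to zero. The truncation error is at most
$$|\xi|_r^2-\min(|\xi|_r^2,L)\,1(|x|\le L).$$
By (3.1) and (4.1), $\int E|\xi_{nx}|_r^2\,dx\to\int q$. Hence the integrated expectation of this bound converges to its counterpart for $\xi_x$, which tends to zero as $L\to\infty$. Both remaining assertions follow. ∎

The second lemma shows that unimodality becomes a convex constraint in the limit.

**Lemma 4.2.** *Let $x\in\mathcal O$, and let $g_n$ be unimodal on a fixed ball about $x$. If $\epsilon^{-1}(g_n-f)(x+h\,\cdot)$ converges weakly in $L_2(B_r)$ to $e$ along a subsequence, then $e$ is $c^{1/2}H_x$-concave.*

*Proof.* Write $u=(y,z)$, with $z$ the coordinate along $\nabla f(x)$. By Taylor expansion,
$$G_n(u)\equiv\frac{g_n(x+hu)-f(x)}{h|\nabla f(x)|}=z+h\,\zeta_n(u),$$
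where $\zeta_n$ is bounded in $L_2(B_r)$ and converges weakly to
$$\zeta(u)=\{\tfrac12\partial_u^2f(x)+c^{-1/2}e(u)\}/|\nabla f(x)|.$$
We must show that $\zeta$ is concave in $y$.

Take a box $Q\times J$ with closure in $B_r$, and a smooth $\theta\ge0$ with compact support in the open interval $J$. Let $t_0$ be the largest point of that support, and fix $z_0>t_0$ in $J$. For large $n$ we have $G_n>t_0$ on $Q\times\{z_0\}$. Otherwise, since $\{G_n>t_0\}$ is convex, we would have $G_n\le t_0$ on a half-ball of fixed small radius centred at a point of $Q\times\{z_0\}$. There $h\zeta_n\le-(z_0-t_0)/2$, contradicting the $L_2$ bound.

For $t\le t_0$ the convex set $\{G_n>t\}\cap(Q\times J)$ thus has a nonempty section above each $y\in Q$. The length $\ell_t(y)$ of that section is consequently concave on $Q$. With $\Theta(s)=\int_{-\infty}^s\theta$, the function
$$\int\theta(t)\,\ell_t(y)\,dt=\int_J\Theta\{z+h\zeta_n(y,z)\}\,dz$$
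is concave too. Subtracting $\int_J\Theta$ and dividing by $h$, we find that
$$\int_J\theta(z)\,\zeta_n(y,z)\,dz+O\Big\{h\int_J\zeta_n(y,z)^2\,dz\Big\}$$
is concave in $y$. The remainder tends to zero in $L_1(Q)$, so $\int\theta(z)\zeta(y,z)\,dz$ is concave as a distribution. Thus every mollification of $\zeta$ by a nonnegative product kernel of small support is locally concave in $y$, which proves the lemma. ∎

The third lemma shows that boundary conditions are immaterial on large balls. Let $\mathcal C_r(A)$ be the set of $A$-concave elements of $L_2(B_r)$. Let $\mathcal D_r(A)$ be the subset of those that are smooth and compactly supported in $B_r$.

**Lemma 4.3.** *Let $\xi=m+\sigma Z$, where $m$ is real and $\sigma>0$. Let $Y=m+\sigma Y_{A/\sigma}$ be its projection onto the $A$-concave stationary fields, and let $\Pi$ be the projection onto $\mathcal C_r(A)$. As $r\to\infty$, both $E\,\mathrm{dist}^2\{\xi,\mathcal C_r(A)\}$ and $E\,\mathrm{dist}^2\{\xi,\mathcal D_r(A)\}$ tend to $\|\xi-Y\|_*^2$, and $E|\Pi\xi-Y|_r^2\to0$.*

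*Proof.* We drop $A$ from the notation, and first show that
$$E\,\mathrm{dist}^2(\xi,\mathcal C_r)\le\|\xi-Y\|_*^2\le E\,\mathrm{dist}^2(\xi,\mathcal D_r). \tag{4.3}$$
The first inequality follows by restricting $Y$ to $B_r$. For the second, take a finite subset of $\mathcal D_r$ containing 0, and let $\phi_x$ be its element nearest to $\xi(x+\cdot)$, with ties broken by a fixed ordering. The field
$$Y'(w)=\mathrm{vol}(B_r)^{-1}\int\phi_x(w-x)\,dx$$
is stationary. It is $A$-concave, since only points $x\in w+B_r$ contribute to its derivatives at $w$. Jensen's inequality and stationarity give $\|Y'-\xi\|_*^2\le E|\phi_0-\xi|_r^2$. Letting the finite subset increase to a dense one proves (4.3).

Next we modify $\phi=\Pi\xi$ so that it has compact support. Fix small $s,\eta>0$ and a large $L>0$, and let a subscript $s$ denote mollification at radius $s$. Since $E|\xi|_r^4$ is bounded, the event $|\xi|_r>r^{1/d}$ contributes $o(1)$ to $E\,\mathrm{dist}^2(\xi,\mathcal D_r)$. So assume that $|\phi|_r\le|\xi|_r\le r^{1/d}$.

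For $u\in B_{(1-\eta/2)r}$ and large $r$, average $\phi_s$ over the disc of radius $\rho=r^{1-1/d}$ about $u$ in $u+T$. By $A$-concavity the average is at most $\phi_s(u)+O(\rho^2)$. It is also the integral of $\phi$ against a probability density bounded by $O(\rho^{-k})$. By the Cauchy–Schwarz inequality, it is therefore
$$O(\rho^{-k/2}r^{d/2}|\phi|_r)=O(r^{1+1/d}).$$
Hence $\phi_s\ge-\Lambda$ on $B_{(1-\eta/2)r}$, where $\Lambda=O(r^{2-1/d})$ is positive and nonrandom.

Let $\chi$ be a smooth cut-off, with values in $[0,1]$, equal to 1 on $B_{(1-2\eta)r}$ and to 0 off $B_{(1-\eta)r}$, and with second derivatives $O(r^{-2})$. On $B_{(1-\eta/2)r}$ put
$$\psi=\min\{\phi_s+\Lambda(1-\chi),\ L\chi\}.$$
Then $\psi=0$ where $\chi=0$, and we extend $\psi$ by zero. Since $\Lambda=o(r^2)$ and $A$ is positive definite, both entries of the minimum are $\{1+o(1)\}A$-concave, and hence so is $\psi$. After division by $1+o(1)$ and an arbitrarily fine mollification, $\psi$ lies in $\mathcal D_r$.

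Where $\chi=1$ we have $\psi=\min(\phi_s,L)$, and elsewhere in $B_{(1-\eta)r}$ we have $\min(\phi_s,0)\le\psi\le L$. Thus, on $B_r$,
$$|\psi-\xi_s|\le|\phi_s-\xi_s|\,1_{B_{r-s}}+(\xi_s-L)_++(L+|\xi_s|)\,1_{B_r\setminus B_{(1-2\eta)r}}.$$
Mollification does not increase $L_2$ norms. It follows that $\{E\,\mathrm{dist}^2(\xi,\mathcal D_r)\}^{1/2}$ exceeds $\{E\,\mathrm{dist}^2(\xi,\mathcal C_r)\}^{1/2}$ by at most
$$\|\xi-\xi_s\|_*+\|(\xi_s-L)_+\|_*+(2d\eta)^{1/2}(L+\|\xi\|_*)+o(1).$$
Let $r\to\infty$, $\eta\to0$, $L\to\infty$ and $s\to0$, in that order. Both extremes of (4.3) then converge to the middle term. Finally, (4.2) with $e=Y$ gives $E|\Pi\xi-Y|_r^2\to0$. ∎

### 4.2. Proofs of the theorems

**Proof of Theorem 3.1.** Fix $r$ and a compact set $D\subset\mathcal O$. For $x\in D$ write $\mathcal C_x=\mathcal C_r(c^{1/2}H_x)$ and $\mathcal D_x=\mathcal D_r(c^{1/2}H_x)$, and let $\Pi_x$ be the projection onto $\mathcal C_x$. Our first goal is
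$$\limsup_{n\to\infty}\epsilon^{-2}E\|\check f-\hat f\|^2\le\int_DE\,\mathrm{dist}^2(\xi_x,\mathcal D_x)\,dx+\int_{\mathbb R^d\setminus D}q. \tag{4.4}$$

*Step 1: competitors need not integrate to one.* Let $g\in L_1\cap L_2$ be unimodal. If $\int g>1$, choose $t>0$ so that $g_t=(g-t)_+$ is a density, as in Glad, Hjort and Ushakov (2003). Then $g_t$ is unimodal, and $\int(g-g_t)g_t=t\ge\int(g-g_t)\hat f$. This gives $\|g_t-\hat f\|\le\|g-\hat f\|$. If $\int g<1$, then $g$ is an $L_2$ limit of unimodal densities of the form $(g+t)1_B$, with $B$ a large ball. In all cases $\|\check f-\hat f\|^2\le\|g-\hat f\|^2+1/n$, and $1/n=o(\epsilon^2)$.

*Step 2: a competitor.* Let $\phi^1=0,\phi^2,\dots$ be dense, in the $C^2$ norm, among smooth functions with compact support in $B_r$. Fix $N\ge2$. Let $\mathcal D_{xN}$ consist of those $\phi^j$, $j\le N$, that are $(1-N^{-1})c^{1/2}H_x$-concave. These sets increase with $N$, and their union is dense in $\mathcal D_x$ because $H_x$ is positive definite.

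For $x\in D$ let $\phi_{nx}$ be the first element of $\mathcal D_{xN}$ nearest to $\xi_{nx}$. Put $\phi_{nx}=0$ for $x\notin D$. Define
$$a_n(w)=\mathrm{vol}(B_{rh})^{-1}\int_D\phi_{nx}\Big(\frac{w-x}h\Big)\,dx,\qquad g_n=f+\epsilon a_n. \tag{4.5}$$
Jensen's inequality gives $\epsilon^{-2}\|g_n-\hat f\|^2\le\int|\phi_{nx}-\xi_{nx}|_r^2\,dx$. By Lemma 4.1,
$$\limsup_{n\to\infty}\epsilon^{-2}E\|g_n-\hat f\|^2\le\int_DE\,\mathrm{dist}^2(\xi_x,\mathcal D_{xN})\,dx+\int_{\mathbb R^d\setminus D}q. \tag{4.6}$$

We claim that $g_n$ is unimodal for all large $n$, whatever the data. Derivatives of $\epsilon a_n$ of order $j\le2$ are uniformly $O(h^{2-j})$, and $a_n$ vanishes at distances greater than $rh$ from $D$. Suppose that $v$ is a unit vector with $\partial_vf(w)=o(1)$. For each $x\in D$ within $rh$ of $w$, the vector $v$ is then within $o(1)$ of a unit vector orthogonal to $\nabla f(x)$. Differentiating (4.5), and using $\epsilon h^{-2}\to c^{-1/2}$, we obtain uniformly
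$$\epsilon\,\partial_v^2a_n(w)\le(1-N^{-1})\,|\partial_v^2f(w)|+o(1). \tag{4.7}$$
Let $D'\subset\mathcal O$ be a compact neighbourhood of $D$. On $D'$, $\partial_v^2f(w)$ is negative and bounded away from zero for such $v$. Therefore, for large $n$, we have $g_n\ge0$, and $\partial_v^2g_n(w)<0$ whenever $w\in D'$ and $\partial_vg_n(w)=0$.

If $g_n$ were not unimodal, its minimum over some segment would be less than its values at both ends. By the previous paragraph no minimiser lies in $D'$, so $g_n=f$ near every minimiser. Just before the first minimiser, and just after the last, $f$ would then exceed its value at the minimisers. This contradicts unimodality of $f$, and proves the claim. Step 1 and (4.6) now give (4.4), on letting $N\to\infty$.

*Step 3: the estimator is close to the local projections.* Put $e_{nx}=\epsilon^{-1}(\check f-f)(x+h\,\cdot)$. By (3.1), (4.1) and (4.4), $E\int|e_{nx}|_r^2\,dx$ is bounded. For $x\in D$,
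$$|e_{nx}-\xi_{nx}|_r^2=|e_{nx}-\Pi_x\xi_{nx}|_r^2+\mathrm{dist}^2(\xi_{nx},\mathcal C_x)-2S_{nx}, \tag{4.8}$$
where $S_{nx}=\langle e_{nx}-\Pi_x\xi_{nx},\,\xi_{nx}-\Pi_x\xi_{nx}\rangle$.

Fix $x\in D$, a number $L$, and a compact set $\mathcal K\subset L_2(B_r)$. Consider any sequence of outcomes with $n\to\infty$, $|e_{nx}|_r\le L$ and $\xi_{nx}\in\mathcal K$. Along a subsequence, $\xi_{nx}$ converges strongly and $e_{nx}$ converges weakly. The weak limit lies in $\mathcal C_x$ by Lemma 4.2, so the limit of $S_{nx}$ is nonpositive by (4.2). Hence $(S_{nx})_+\to0$ uniformly over such outcomes. Tightness of $\xi_{nx}$, and Markov's inequality for $|e_{nx}|_r$, show that $(S_{nx})_+\to0$ in measure for $1_D\,dx\times P$.

Moreover, $|S_{nx}|\le(|e_{nx}|_r+|\xi_{nx}|_r)|\xi_{nx}|_r$. This is uniformly integrable by Lemma 4.1 and the Cauchy–Schwarz inequality. Thus $E\int_D(S_{nx})_+\,dx\to0$.

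Let $\pi_{nx}=\Pi_x\xi_{nx}$ on $D$ and $\pi_{nx}=\xi_{nx}$ off $D$. Combining (4.1), (4.4), (4.8) and Lemma 4.1 gives
$$\limsup_{n\to\infty}E\int|e_{nx}-\pi_{nx}|_r^2\,dx\le\int_DE\{\mathrm{dist}^2(\xi_x,\mathcal D_x)-\mathrm{dist}^2(\xi_x,\mathcal C_x)\}\,dx+\int_{\mathbb R^d\setminus D}q. \tag{4.9}$$
Lemma 4.1 also gives, in mean,
$$\int|\pi_{nx}|_r^2\,dx\to\int_DE|\Pi_x\xi_x|_r^2\,dx+\int_{\mathbb R^d\setminus D}q. \tag{4.10}$$

Now let $r\to\infty$. The integrands over $D$ are bounded by $q$. By Lemma 4.3, the one in (4.9) tends to zero, and the one in (4.10) tends to $cb(x)^2+f(x)V(A_x)$. Then let $D$ increase to $\mathcal O$. Since $\int|e_{nx}|_r^2\,dx=\epsilon^{-2}\|\check f-f\|^2$ for every $r$, (3.2) follows. ∎

**Proof of Theorem 3.2.** Take $D$ to be a compact subset of $\mathcal O\cap\mathrm{int}\,\mathcal S$. It suffices to prove
$$\limsup_{n\to\infty}\epsilon^{-2}EI(\hat p)\le\int_DE\,\mathrm{dist}^2(\xi_x,\mathcal D_x)\,dx+\int_{\mathcal S\setminus D}q. \tag{4.11}$$
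Indeed, Step 3 uses unimodality only near points of $D$. It then yields (4.9) with $\int_{\mathcal S\setminus D}q$ as the last term, and (4.10) is unchanged. Letting $r\to\infty$ and $D\uparrow\mathcal O\cap\mathrm{int}\,\mathcal S$ gives (3.3).

To prove (4.11) we imitate the competitor (4.5), first by a continuous normal mixture and then by weights on the data.

*Step 1: a continuous mixture.* Fix $\delta>0$. The functions $K*\phi$, with $\phi$ in the Schwartz class, are dense in that class, since they include all its members with compactly supported Fourier transform. For $j\le N$ choose a Schwartz function $\tilde\phi^j$ such that $K*\tilde\phi^j-\phi^j$ and its first two derivatives are bounded by $\delta(1+|u|)^{-d-1}$.

Define $\tilde a_n$ by (4.5) with each $\phi^j$ replaced by $\tilde\phi^j$. Then $\tilde a_n$ is uniformly bounded. The difference $K_h*\tilde a_n-a_n$ is $O(\delta)$ in $L_1$ and $L_2$, and its derivatives of order $j\le2$ are uniformly $O(\delta h^{-j})$. The constants in these $O(\delta)$ bounds do not depend on $\delta$.

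Let $U\subset\{f>0\}$ be a finite union of closed dyadic cubes, containing $\mathcal S$ in its interior. Write $P_n$ for the empirical measure and $P_f$ for the distribution of $X_1$. Put
$$\mu=(2f-K_h*f+\epsilon\tilde a_n-t)\,1_U,$$
with the constant $t$ chosen so that $\int\mu=P_n(U)$. By Hoeffding's inequality, $|P_n(U)-P_f(U)|\le\epsilon$ except with probability smaller than every power of $1/n$. On that event $t=O(\epsilon)$, and $\mu\to f$ uniformly on $U$.

*Step 2: weights.* Divide $U$ into dyadic cubes $Q$ of side $s\asymp h^{1+1/d}$. For large $n$, $\mu$ is positive and varies by a factor of at most 2 on each $Q$. Since $ns^d\asymp h^{-3}$, for any fixed $\delta_0>0$ the data in every $Q$ form a $\delta_0s$-net of $Q$, again except with probability smaller than every power of $1/n$. Both exceptional events can be ignored, because $I(p)\le4Rh^{-d}$ always.

Consider a polynomial of degree less than $3d$, with maximum modulus 1 on $Q$, that is nonnegative at the data in $Q$. By equivalence of norms on polynomials, it is at least $-C_1\delta_0$ on $Q$, and the average of its modulus over $Q$ is at least $C_2>0$. Here $C_1$ and $C_2$ depend only on $d$. If $3C_1\delta_0<C_2$, its integral over $Q$ against $\mu$ is therefore positive. By Farkas' lemma there are nonnegative weights on the data in $Q$ whose moments of degree less than $3d$ agree with those of $\mu1_Q$.

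Use these weights in $U$, and weights $1/n$ outside $U$. The result is a probability vector $p$. Taylor expansion of $K_h$ on each cube gives
$$\hat f(\cdot|p)=K_h*\mu+K_h*(1_{U^c}P_n)+\mathcal E_n. \tag{4.12}$$
Derivatives of $\mathcal E_n$ of order $j\le2$ are bounded by a constant multiple of $(s/h)^{3d}h^{-j}K_{2h}*1_U$. They are thus $O(h^{3-j})$, both uniformly and in $L_2$.

*Step 3: feasibility and cost.* On $\mathcal S$, contributions from outside $U$ are exponentially small, and $K_h*(2f-K_h*f)\to f$ in the $C^2$ norm. Hence on $\mathcal S$ the function $\hat f(\cdot|p)-g_n$ has gradient $o(1)$ and Hessian $O(\delta)+o(1)$.

If $w\in\mathcal S$, $|v|=1$ and $\partial_v\hat f(w|p)=0$, then $\partial_vf(w)=o(1)$. By compactness and the hypothesis on $\mathcal S$, $\partial_v^2f(w)\le-C_3$ for a fixed $C_3>0$ and large $n$. So (4.7) gives
$$\partial_v^2\hat f(w|p)\le-C_3/N+O(\delta)+o(1),$$
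which is negative for small $\delta$ and large $n$. Thus $\hat f(\cdot|p)$ has no interior minimum on any segment in $\mathcal S$, and $p$ is feasible.

By (4.12),
$$\hat f(\cdot|p)-\hat f=K_h*\big[1_U\{f-K_h*f+\epsilon\tilde a_n-t-(P_n-P_f)\}\big]+\mathcal E_n .$$
Compare this, term by term, with
$$1_U(g_n-\hat f-t)=1_U\{f-K_h*f+\epsilon a_n-t-K_h*(P_n-P_f)\}.$$
The terms in $f-K_h*f$ and in $t$ differ by $o(\epsilon)$ in $L_2$, because $h^{-2}(f-K_h*f)$ converges in $L_2$ and $t=O(\epsilon)$. The terms in $\tilde a_n$ and $a_n$ differ by $O(\delta\epsilon)+o(\epsilon)$, since $\tilde a_n1_{U^c}\to0$ in $L_1$ and $L_2$. The expected squared distance between the empirical terms is at most
$$n^{-1}\iint K_h(w-x)^2\{1_U(x)-1_U(w)\}^2f(x)\,dx\,dw=o(\epsilon^2).$$

Finally, the definition of $t$ gives
$$t\,\mathrm{vol}(U)-\int_U(g_n-\hat f)=\epsilon\int_U(\tilde a_n-a_n)-(P_n-P_f)(U)+\int_U(\hat f-E\hat f).$$
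Since $\int\tilde a_n=\int K_h*\tilde a_n$ and $n^{-1/2}=o(\epsilon)$, this is $O(\delta\epsilon)+o(\epsilon)$ in root mean square. Subtracting from a function its average over $U$ cannot increase its $L_2(U)$ norm. Therefore
$$\{EI(\hat p)\}^{1/2}\le\{E\|1_U(g_n-\hat f)\|^2\}^{1/2}+O(\delta\epsilon)+o(\epsilon).$$
Off $U$ we have $g_n=f$, and Fatou's lemma gives $\liminf\epsilon^{-2}E\|1_{U^c}(f-\hat f)\|^2\ge\int_{U^c}q$. Subtract this from (4.6). Letting $\delta\to0$, then $N\to\infty$, then $U\downarrow\mathcal S$, we obtain (4.11). ∎

**Proof of Theorem 3.3.** Write $Y=Y_A$, and identify $T$ with $\mathbb R^k$. By $A$-concavity and stationarity, for each $u$ and each $v\in T$,
$$Y(u+v)+Y(u-v)-2Y(u)\le A(v)\quad\text{almost surely}. \tag{4.13}$$
Let $v$ be a unit vector with $A(v)=\lambda(A)$. The second difference of $Z$ along $v$ is distributed as $\tau N$, while that of $Z-Y$ has norm at most $4\|Z-Y\|_*$. Hence (4.13) implies $\|Z-Y\|_*^2\ge\gamma\{\lambda(A)\}$. Now (4.2), with $e=0$, gives (3.4).

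To prove (3.5) we may assume $R_1<\infty$. We first show that
$$E\Big\{\int_T\psi(y)\,Y(y)\,dy\Big\}^2\le R_1\int_T\psi^2\qquad\text{for }\psi\in L_1(T)\cap L_2(T). \tag{4.14}$$
By approximation we may suppose that $\psi$ is supported in a ball of radius $r_0$. Write points as $(y,z)$ with $y\in T$.

A function lies in $\mathcal C_r(A)$ if and only if almost all its slices at fixed $z$ are $A$-concave. The projection $\Pi$ onto $\mathcal C_r(A)$ therefore acts slice by slice, and on each slice it is a contraction in $L_2$. By Young's inequality, for any $\phi\in L_2(T)$,
$$\mathrm{var}\int\phi(y)Z(y,z)\,dy=\int\|K(\cdot,z')*\phi\|^2\,dz'\le R_1\|\phi\|^2 .$$
The Gaussian Poincaré inequality states that an $L$-Lipschitz function of a Gaussian vector has variance at most $L^2$ times the largest eigenvalue of the covariance (Boucheron, Lugosi and Massart (2013), Section 3.7). It extends to Hilbert space by finite-dimensional approximation. It shows that
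$$\mathrm{var}\int\psi(y')\,(\Pi Z)(y+y',z)\,dy'\le R_1\|\psi\|^2$$
for almost all $(y,z)\in B_{r-r_0}$. Since $EY=0$, Lemma 4.3 implies $E|\Pi Z-E\Pi Z-Y|_r^2\to0$. Averaging the last display over $B_{r-r_0}$, letting $r\to\infty$ and using stationarity of $Y$, we obtain (4.14).

Let $\Gamma$ be the spectral measure of $Y$ restricted to $T$. Regard $A$ as a matrix and put $\alpha(\omega)=\omega^{\mathsf T}A^{-1}\omega$. For $s>0$, apply (4.14) to the Gaussian function whose squared Fourier transform is $\exp(-ks\alpha/8)$. This gives
$$\Gamma(s\alpha\le4)\le e^{k/2}R_1(2\pi)^{-k}\int e^{-ks\alpha(\omega)/8}\,d\omega\le R_1(\det A)^{1/2}\Big(\frac2{ks}\Big)^{k/2}, \tag{4.15}$$
where we used $e<\pi$. So $Y$ has little energy at low frequencies.

The constraint controls the remaining frequencies. Let $G_sY(u)$ be the average of $Y(u+v)$ over $v$ distributed as $N(0,sA^{-1})$ on $T$. The mean of $A(v)$ is $sk$. Averaging (4.13), first centred at $u$ and then at $u+v$, we get
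$$G_sY-\tfrac12sk\le Y\le2G_sY-G_{4s}Y+sk .$$
The Fourier multiplier $m=e^{-s\alpha/2}$ of $G_s$ satisfies $0\le2m-m^4\le2m$. Consequently
$$\|Y\|_*\le sk+3\|G_sY\|_*\le sk+3e^{-2}\|Y\|_*+3\,\Gamma(s\alpha\le4)^{1/2}.$$
Note that $3e^{-2}<\frac12$, and put $t=ks/2$. By (4.15),
$$\|Y\|_*\le4t+6\,(R_1^2\det A)^{1/4}\,t^{-k/4}.$$
Taking $t=(R_1^2\det A)^{1/(k+4)}$ gives $\|Y\|_*\le10t$, which is (3.5). ∎

**Proof of Theorem 3.4.** With $\nu=\nabla f/|\nabla f|$, we have $\mathrm{tr}\,H_x=-\Delta f(x)+\partial_\nu^2f(x)$. By Plancherel's identity, the integral of the squared Frobenius norm of the Hessian of $f$ equals $\|\Delta f\|^2$. Hence $\int_{\mathcal O}(\mathrm{tr}\,H_x)^2dx\le4\|\Delta f\|^2$. Writing $t=c\|\Delta f\|^2$, we deduce that
$$\int_{\mathcal O}f(x)\,(k^{-1}\mathrm{tr}\,A_x)^2\,dx\le4t/k^2. \tag{4.16}$$

(a) The first assertion follows from (3.4). At $c=c_0$ we have $t=dR$, so (4.16) gives
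$$\int_{\mathcal O} f(x)\lambda(A_x)\,dx\le2(dR)^{1/2}/k\le3R^{1/2}.$$
By (3.4) and Jensen's inequality, $\int fV(A_x)\le R-\gamma(3R^{1/2})$. The right-hand side of (3.1) equals $(d+4)R/4$ at $c_0$, and the stated value of $\eta_0$ follows.

(b) Here $R_1<1$ and $R=(4\pi)^{-d/2}$. Use (3.5), the inequality $\det A\le(k^{-1}\mathrm{tr}\,A)^k$, Jensen's inequality and (4.16). They give
$$\int_{\mathcal O} f(x)V(A_x)\,dx\le100\,(4t/k^2)^{k/(k+4)}\le C_4\,d^{-2}\,t^{(d-1)/(d+3)},$$
with $C_4$ absolute. Put $u=t^{4/(d+4)}$ and $\beta=\|\Delta f\|^{2d/(d+4)}$. Then
$$\check M(c)\le\beta\,\{\tfrac14u+C_4\,d^{-2}u^{-1/(d+3)}\}.$$
Choose $c$ so that $u=d^{-2}$. Since $d^{2/(d+3)}\le2$, we get $\check M(c)\le(\frac14+2C_4)\beta d^{-2}$. On the other hand,
$$\inf_cM(c)=M(c_0)\ge\tfrac14\beta\,(dR)^{4/(d+4)}\ge\tfrac14(4\pi)^{-2}\beta .$$
Dividing the two bounds completes the proof. ∎
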